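\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks
\begin{document}

\title{Sharp Bicriteria Approximability of\\ Reduced $K$-means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced $k$-means clustering fits $k$ clusters and a $q$-dimensional subspace jointly.
It was introduced to improve on tandem clustering, in which $k$-means is applied to the first $q$ principal components.
With an exact $k$-means step, the loss of tandem clustering is at most twice the optimum.
In this paper, every smaller constant factor is shown to be NP-hard to guarantee when $k$ and $q$ are part of the input.
This remains true if $O(k)$ clusters may be used and a nearly optimal $k$-means partition is supplied.
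More generally, for solutions with $O(k)$ clusters in $\beta q$ dimensions, $\beta\ge 1$,
the approximation threshold is exactly $1+(\sqrt{\beta}-\sqrt{\beta-1})^2$ unless $\mathrm{P}=\mathrm{NP}$.
It is reached, up to any $\epsilon>0$, by a new procedure that weights the principal components instead of truncating them.
With the same allowance of clusters, the best possible guarantee is also determined for each fixed shape of the covariance spectrum.
Moreover, the variance ratio used to select the dimension is shown to be NP-hard to approximate.
\end{abstract}

\section{Introduction}\label{section:1}
When objects are described by many variables, one often wants both a partition of the objects
and a subspace in which the partition can be seen.
The simplest way to obtain them is \emph{tandem clustering}:
\begin{description}
\item[Step 1.] The data are projected onto their leading principal components.
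\item[Step 2.] The projected data are partitioned by $k$-means clustering.
\end{description}
Directions of large variance need not separate any clusters, and for this reason the procedure has long been criticized
(Chang, 1983; Arabie \& Hubert, 1994).
De Soete \& Carroll (1994) proposed to fit the partition and the subspace together.
For an $n\times p$ data matrix $X$ with rows $\bm{x}_i$, their reduced $k$-means (RKM) clustering solves
\begin{align}\label{eq:rkm}
m_{k,q}(X):=\min_{A,\,\bm{f}_1,\dots,\bm{f}_k}\ \sum_{i=1}^n\min_{1\le j\le k}\|\bm{x}_i-A\bm{f}_j\|^2,
\end{align}
where $\bm{f}_j\in\mathbb{R}^q$ and the $p\times q$ matrix $A$ has orthonormal columns.
Terada (2014) proved that the global minimizer of (\ref{eq:rkm}) is strongly consistent,
and based on it a criterion for selecting $q$.
He also pointed out that the usual alternating algorithm often stops at local minima.
This raises the question of how much of the advantage of the joint fit is available to an efficient algorithm.

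On the positive side, RKM is a constrained low-rank approximation problem.
The arguments of Drineas et al.\ (2004), Feldman et al.\ (2013) and Cohen et al.\ (2015) therefore show that
tandem clustering with $r\ge q$ components and an exact $k$-means step has loss at most $(1+q/r)\,m_{k,q}$.
On the negative side, RKM contains $k$-means clustering and inherits its hardness of approximation
(Awasthi et al., 2015; Cohen-Addad et al., 2022).
That hardness does not concern the subspace, and it disappears in the usual \emph{bicriteria} setting:
with $O(k\log(2/\epsilon))$ clusters, the optimal $k$-means loss can be matched within a factor $1+\epsilon$ in polynomial time
(Makarychev et al., 2016; Hsu \& Telgarsky, 2016).
In this setting both steps of tandem clustering are easy, so any remaining difficulty is due to the joint fit.
We are not aware of an earlier lower bound for RKM in this setting.

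In this paper, the bicriteria approximability of RKM is determined exactly.
We assume $\mathrm{P}\neq\mathrm{NP}$, regard $k$ and $q$ as part of the input, allow $O(k)$ clusters, and consider worst-case guarantees.
If the solution must lie in $q$ dimensions, then the threshold is $2$.
Thus no polynomial-time algorithm has a better constant factor than tandem clustering.
This includes alternating least squares with any initialization, run for polynomial time
(for random starts, assume $\mathrm{RP}\ne\mathrm{NP}$).
The lower bound holds a fortiori with exactly $k$ clusters.
If $\beta q$ dimensions are allowed, then the threshold is $1+\gamma(\beta)$, where
\[
\gamma(\beta):=\bigl(\sqrt{\beta}-\sqrt{\beta-1}\bigr)^2 .
\]
For $\beta>1$, tandem clustering is no longer optimal, but a weighted version of it is (Table \ref{table:1}).
Finally, the optimality of weighting is not confined to one least favorable spectrum.
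For every fixed shape of the spectrum of $X^TX$ and every target value of the objective,
suitable weights give the best guarantee possible in polynomial time, up to an arbitrarily small fraction of the total variance.

\begin{table}[ht]
\centering
\caption{Worst-case factors with $O(k)$ clusters in $\beta q$ dimensions.}\label{table:1}
\begin{tabular}{lcccc}
\hline
$\beta$ & 1 & 1.25 & 2 & 4\\
\hline
Tandem clustering, $1+1/\beta$ & 2 & 1.800 & 1.500 & 1.250\\
Threshold, $1+\gamma(\beta)$ & 2 & 1.382 & 1.172 & 1.072\\
\hline
\end{tabular}
\end{table}

The weighted procedure is described in Section \ref{section:2}.
Section \ref{section:3} fixes the notation and states the known results that are used.
The upper bounds are derived in Section \ref{section:4}.
The main theorems are stated in Section \ref{section:5}, and their lower bounds are proved in Section \ref{section:6}.
Section \ref{section:7} treats the selection of the dimension.
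It also shows that the factor $2$ can be beaten if $q$ is fixed or if of order $k^2$ clusters are allowed.

\section{Reduced $k$-means clustering}\label{section:2}
\subsection{The best subspace for a given partition}
Let $\mathcal{Y}(k,q)$ be the set of $n\times p$ matrices with at most $k$ distinct rows and rank at most $q$.
Here $k$ and $q$ need not be integers. Problem (\ref{eq:rkm}) can be written as
\[
m_{k,q}(X)=\min_{Y\in\mathcal{Y}(k,q)}\|X-Y\|_F^2 .
\]
We call $\|X-Y\|_F^2$ the \emph{loss} of $Y$ and $\|X\|_F^2-\|X-Y\|_F^2$ its \emph{fit}.
The optimal fit is $e_{k,q}(X):=\|X\|_F^2-m_{k,q}(X)$.

For a partition $U$ of the rows, let $H_U$ be the orthogonal projection of $\mathbb{R}^n$ onto the vectors that are constant on each part.
Write $\bm{\mu}_C$ for the mean of the rows in a part $C$, and put
\[
B_U:=X^TH_UX=\sum_{C\in U}|C|\,\bm{\mu}_C\bm{\mu}_C^T .
\]
If $Y=H_UY$, then $\|X-Y\|_F^2=\|X-H_UX\|_F^2+\|H_UX-Y\|_F^2$.
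Hence, for an integer $r$, the best such $Y$ of rank at most $r$ is the truncated singular value decomposition of $H_UX$.
Its fit is the sum of the $r$ largest eigenvalues of $B_U$. By Ky Fan's principle, this sum equals
\begin{align}\label{eq:kyfan}
\max\{\tr(GB_U)\mid 0\preceq G\preceq I_p,\ \tr G\le r\}.
\end{align}

\subsection{Tandem clustering and weighted tandem clustering}
Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $X^TX$, with orthonormal eigenvectors $\bm{\phi}_j$.
Given weights $g_j\in[0,1]$ with $\sum_jg_j\le r$, \emph{weighted tandem clustering} proceeds as follows.
\begin{description}
\item[Step 1.] The matrix $Z$ with columns $\sqrt{g_j}\,X\bm{\phi}_j$, $j=1,\dots,p$, is formed.
\item[Step 2.] A $k$-means routine is applied to the rows of $Z$, giving a partition $U$.
\item[Step 3.] The best approximation $Y$ of $H_UX$ with rank at most $r$ is returned.
\end{description}
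Ordinary tandem clustering uses $g_j=1$ for $j\le r$ and $g_j=0$ for $j>r$,
and in place of Step 3 it projects $H_UX$ onto $\bm{\phi}_1,\dots,\bm{\phi}_r$.
We propose the \emph{proportional weights}
\begin{align}\label{eq:weights}
g_j:=\min\{1,\lambda_j/\theta\},\qquad\text{where $\theta>0$ is such that }\sum_jg_j=r .
\end{align}
Such a $\theta$ exists if $\rank X>r$. Otherwise we let $g_j$ be the indicator of $\lambda_j>0$.
These weights depend on neither $k$ nor $q$.

\section{Preliminaries}\label{section:3}
Write $[h]:=\{1,\dots,h\}$, and let $\bm{t}\circ\bm{\lambda}$ be the entrywise product.
For real $r\ge0$ and $\bm{y}\in[0,\infty)^h$, define
\[
\mathcal{K}(r):=\Bigl\{\bm{g}\in[0,1]^h\Bigm|\sum_ig_i\le r\Bigr\},\qquad
S_r(\bm{y}):=\max_{\bm{g}\in\mathcal{K}(r)}\langle\bm{g},\bm{y}\rangle .
\]
The length $h$ will be clear from the context.
For an integer $r\le h$, $S_r(\bm{y})$ is the sum of the $r$ largest entries of $\bm{y}$.

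Let $\alpha\ge1$. An \emph{$(\alpha,k')$-routine} returns a partition with at most $k'$ parts
whose within-cluster sum of squares is at most $\alpha$ times the minimum over partitions with at most $k$ parts.
Exact $k$-means is a $(1,k)$-routine. Three known results are used.

\begin{lemma}[Makarychev et al., 2016; Hsu \& Telgarsky, 2016]\label{lemma:bi}
For each fixed $\epsilon\in(0,1)$, there is a polynomial-time $(1+\epsilon,\,O(k\log(2/\epsilon)))$-routine.
\end{lemma}
The short proof is recalled in Appendix \ref{app}.

A \emph{Label Cover instance} consists of a simple bipartite graph $(L,R,E)$ and a map $\pi_{uv}:[\ell]\to[\ell']$ for each edge $(u,v)$.
Labels $a_u\in[\ell]$ and $a'_v\in[\ell']$ satisfy the edge if $\pi_{uv}(a_u)=a'_v$.
The next statement combines the PCP theorem (Arora et al., 1998) with parallel repetition (Raz, 1998).
The regular form comes from Feige (1998).

\begin{lemma}\label{lemma:lc}
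For each $\delta_0>0$, there are constants $d_L,d_R,\ell,\ell'$ and a polynomial-time map from 3-CNF formulas to Label Cover instances,
with all left degrees $d_L$ and all right degrees $d_R$, such that the following holds.
If the formula is satisfiable, then some labeling satisfies all edges.
Otherwise, no labeling satisfies more than $\delta_0|E|$ edges.
\end{lemma}

\begin{lemma}[Weil's bound; Lidl \& Niederreiter, 1997, Theorem 5.38]\label{lemma:weil}
Let $\mathbb{F}$ be a field of characteristic $2$ with $Q$ elements, and let $\chi:\mathbb{F}\to\{\pm1\}$ be a nontrivial additive character.
If $f\in\mathbb{F}[y]$ has odd degree, then $|\sum_{y\in\mathbb{F}}\chi(f(y))|\le(\deg f-1)\sqrt{Q}$.
\end{lemma}

In the upper bounds, spectral decompositions and square roots are treated as exact.
For rational input, computing them to polynomially many bits changes the bounds by an exponentially small amount, which is absorbed in $\epsilon$.
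Indeed, by Section \ref{section:2}, a nonzero $m_{k,q}$ is at least a nonzero eigenvalue of a rational matrix of polynomial bit size,
while $m_{k,q}=0$ means that $Y=X$ is feasible.
The lower bounds concern rational input in the Turing model.

\section{The loss of weighted tandem clustering}\label{section:4}
Let $Y^\ast\in\mathcal{Y}(k,q)$ be optimal, and let $\Pi$ be the orthogonal projection onto its column space.
Then $\Pi X\in\mathcal{Y}(k,q)$, and $\Pi X$ is at least as close to $X$ as $Y^\ast$ is.
Thus $m_{k,q}=\|(I-\Pi)X\|_F^2$.
For $\lambda_j>0$, put $\bm{\xi}_j:=X\bm{\phi}_j/\sqrt{\lambda_j}$ and $t_j^\ast:=\|\Pi\bm{\xi}_j\|^2$. Put $t_j^\ast:=0$ if $\lambda_j=0$.
The $\bm{\xi}_j$ are orthonormal and $\tr\Pi\le q$, so
\begin{align}\label{eq:t}
\bm{t}^\ast\in\mathcal{K}(q),\qquad e_{k,q}=\sum_jt_j^\ast\lambda_j,\qquad m_{k,q}=\sum_j(1-t_j^\ast)\lambda_j\ge\sum_{j>q}\lambda_j .
\end{align}
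The number $t^\ast_j$ is the share of the $j$th principal component that the optimal solution explains.

\begin{prop}\label{prop:basic}
Suppose that an $(\alpha,k')$-routine is used in Step 2. Then $Y\in\mathcal{Y}(k',r)$, and the fit of $Y$ is at least
\[
\sum_jg_jt_j^\ast\lambda_j-(\alpha-1)m_{k,q}.
\]
Equivalently, its loss is at most $\alpha m_{k,q}+\sum_j(1-g_j)t_j^\ast\lambda_j$.
The same holds for ordinary tandem clustering.
\end{prop}
\begin{proof}
Let $G:=\sum_jg_j\bm{\phi}_j\bm{\phi}_j^T$. By (\ref{eq:kyfan}), the fit is at least $\tr(GB_U)=\|H_UZ\|_F^2$.
For ordinary tandem clustering, it equals this number.
Since $\Pi Z$ has at most $k$ distinct rows,
\[
\|(I-H_U)Z\|_F^2\le\alpha\|(I-\Pi)Z\|_F^2=\alpha\sum_jg_j(1-t_j^\ast)\lambda_j .
\]
Subtract this from $\|Z\|_F^2=\sum_jg_j\lambda_j$, and use $\sum_jg_j(1-t^\ast_j)\lambda_j\le m_{k,q}$.
\end{proof}

We shall use the identity
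\begin{align}\label{eq:gamma}
(1+\gamma)^2=4\beta\gamma\qquad\text{for }\gamma=\gamma(\beta),
\end{align}
which follows from $\sqrt{\gamma}+1/\sqrt{\gamma}=2\sqrt{\beta}$.

\begin{prop}\label{prop:ratio}
Let $r\ge q$, and suppose that an $(\alpha,k')$-routine is used.
With the weights $(\ref{eq:weights})$, the loss is at most $(\alpha+\gamma(r/q))\,m_{k,q}$.
For ordinary tandem clustering, it is at most $(\alpha+q/r)\,m_{k,q}$.
\end{prop}
\begin{proof}
We bound $\sum_j(1-g_j)t_j^\ast\lambda_j$, which vanishes if $\rank X\le r$.
Otherwise, put $\beta:=r/q$ and $\gamma:=\gamma(\beta)$.
The proportional weights satisfy $\lambda_j\ge\theta g_j$, with equality when $g_j<1$.
By (\ref{eq:gamma}), $g(1+\gamma-g)\le\beta\gamma$, that is, $g(1-g)\le\gamma(\beta-g)$ for every real $g$.
Since $\beta\sum_jt^\ast_j\le r=\sum_jg_j$,
\begin{align*}
\sum_j(1-g_j)t_j^\ast\lambda_j
&=\theta\sum_jt_j^\ast g_j(1-g_j)\le\gamma\theta\sum_jt^\ast_j(\beta-g_j)\\
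&\le\gamma\theta\sum_j(1-t_j^\ast)g_j\le\gamma\, m_{k,q}.
\end{align*}
The second bound is the known one (Cohen et al., 2015). With $\lambda_j:=0$ for $j>p$,
\[
\sum_{j>r}t_j^\ast\lambda_j\le\sum_{j=r+1}^{r+q}\lambda_j\le\frac qr\sum_{j=q+1}^{r+q}\lambda_j\le\frac qr\,m_{k,q}.\qedhere
\]
\end{proof}

The factor $1+q/r$ of ordinary tandem clustering is asymptotically attained.
Let $k=q+1$ be a power of two and $\eta>0$.
Take as rows all pairs $((1+\eta)\bm{x},\bm{y})$, where $\bm{x}\in\{\pm1\}^r$
and $\bm{y}$ is a row of the $k\times k$ Sylvester--Hadamard matrix without its constant column.
Then $m_{k,q}\le n(1+\eta)^2r$. Tandem clustering keeps only the first $r$ coordinates.
Since $\bm{x}$ is sub-Gaussian, its mean over a part $C$ has squared norm at most $2\log(n/|C|)$.
The fit is therefore at most $2n(1+\eta)^2\log k'$.
If $k'=O(k)$ and $r/q$ is fixed, the ratio of the loss to $m_{k,q}$ is at least $1+q/r-o(1)$ as $q\to\infty$ and $\eta\to0$.

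\section{The approximability theorems}\label{section:5}
\subsection{The approximation threshold}
\begin{theorem}\label{theorem:1}
Fix a rational $\beta\ge1$ and $\epsilon\in(0,1)$. Consider inputs $(X,k,q)$ for which $\beta q$ is an integer.
\begin{enumerate}
\item[(a)] Weighted tandem clustering finds in polynomial time a matrix in $\mathcal{Y}(O(k\log(2/\epsilon)),\beta q)$
with loss at most $(1+\gamma(\beta)+\epsilon)\,m_{k,q}(X)$.
For $\beta=1$, so does ordinary tandem clustering.
\item[(b)] There is $\delta>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a matrix in
$\mathcal{Y}(kn^{\delta},\beta q)$ with loss at most $(1+\gamma(\beta)-\epsilon)\,m_{k,q}(X)$.
This remains true if $X$ is centered, its entries are in $\{0,\pm1\}$, $X^TX$ is a multiple of the identity,
and the input includes a $k$-means partition of $X$ whose loss is within a factor $1+\epsilon$ of the minimum.
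\end{enumerate}
\end{theorem}

Part (a) follows from Lemma \ref{lemma:bi} and Proposition \ref{prop:ratio}.
The instances in part (b) can be taken arbitrarily large, so (b) also holds with $Ck$ clusters for every constant $C$.

The threshold is sharp in a second sense, which involves no additional clusters.
Suppose that a nearly optimal $k$-means partition of the weighted scores $Z$ is supplied.
Then Step 3 achieves $1+\gamma(\beta)+\epsilon$ with $k$ clusters.
For the data in (b), the weights (\ref{eq:weights}) are all equal, so the supplied partition is of this kind.
Thus, even with such a partition in hand, no polynomial-time algorithm has a better constant factor than Step 3.

\subsection{Optimality for a given spectrum}
The eigenvalues of $X^TX$ are available before any clustering is done, so one may ask for the best guarantee given these eigenvalues.
For $0\le c\le S_q(\bm{\lambda})$, define
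\begin{align}\label{eq:V}
V(\bm{\lambda};q,r,c):=\min\{S_r(\bm{t}\circ\bm{\lambda})\mid\bm{t}\in\mathcal{K}(q),\ \langle\bm{t},\bm{\lambda}\rangle\ge c\}.
\end{align}
This is the value of a linear program.
Let $\bm{\lambda}^{(N)}$ be the vector in which each entry of $\bm{\lambda}$ is repeated $N$ times.
By convexity and symmetry, $\bm{t}$ may be averaged over the copies. Hence, for $\nu>0$,
\begin{align}\label{eq:scale}
V(\nu\bm{\lambda}^{(N)};qN,rN,\nu Nc)=\nu N\,V(\bm{\lambda};q,r,c).
\end{align}
We say that the spectrum $\nu\bm{\lambda}^{(N)}$ has \emph{shape} $\bm{\lambda}$.

\begin{theorem}\label{theorem:2}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\bm{\lambda}$ be the spectrum of $X^TX$. Given positive integers $k,q,r$ and a number $0\le c\le e_{k,q}(X)$,
weighted tandem clustering with suitable weights finds in polynomial time a matrix in $\mathcal{Y}(O(k\log(2/\epsilon)),r)$
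with fit at least $V(\bm{\lambda};q,r,c)-\epsilon\, m_{k,q}(X)$.
\item[(b)] Fix a shape $\bm{\lambda}\in(0,1]^h$ whose entries have rational square roots,
rationals $q,r>0$, and a rational $c\in[0,S_q(\bm{\lambda})]$.
There is $\delta>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, the following task has no polynomial-time algorithm.
The input is $(X,k,N,\nu)$, where $qN$ and $rN$ are integers, $X^TX$ has spectrum $\nu\bm{\lambda}^{(N)}$, and $e_{k,qN}(X)\ge\nu Nc$.
The task is to find a matrix in $\mathcal{Y}(kn^\delta,rN)$ with fit greater than $\nu N\{V(\bm{\lambda};q,r,c)+\epsilon\}$.
\end{enumerate}
\end{theorem}

The two parts match by (\ref{eq:scale}).
To prove (a), note that the minimax theorem gives
\[
V(\bm{\lambda};q,r,c)=\max_{\bm{g}\in\mathcal{K}(r)}\min_{\bm{t}}\sum_jg_jt_j\lambda_j,
\]
where $\bm{t}$ ranges over the feasible set of (\ref{eq:V}).
A maximizing $\bm{g}$ is found by linear programming.
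The vector $\bm{t}^\ast$ is feasible by (\ref{eq:t}), so (a) follows from Lemma \ref{lemma:bi} and Proposition \ref{prop:basic}.

For example, if all $p$ eigenvalues are equal and $r\le p$, then $V=(r/p)c$.
This is the share of the fit that a random $r$-dimensional subspace retains on average.

\section{Proof of Theorems \ref{theorem:1}(b) and \ref{theorem:2}(b)}\label{section:6}
Both lower bounds come from one construction.
It produces data in which a share $t_i$ of each class of variables is easily explained by clustering.
What is hard is to decide whether this share can be concentrated in few dimensions.

\begin{prop}\label{prop:gap}
Fix $\bm{\lambda}\in(0,1]^h$ with rational square roots, $\bm{t}\in[0,1]^h$, a positive integer $w$ with $w\bm{t}\in\mathbb{Z}^h$, and $\epsilon\in(0,1)$.
There are $\delta>0$ and a polynomial-time map that assigns to a 3-CNF formula a matrix $X$, a partition $U_0$,
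and positive integers $k,N,\nu$, with the following properties.
The integer $w$ divides $N$, and the number $n$ of rows can be required to exceed any constant.
\begin{enumerate}
\item[(i)] The columns of $X$ form $h$ classes of size $N$. They are centered and mutually orthogonal.
A column of class $i$ has entries in $\{0,\pm\sqrt{\lambda_i}\}$ and squared norm $\nu\lambda_i$.
\item[(ii)] $U_0$ has $k$ parts and $\tr B_{U_0}\ge\nu N\langle\bm{t},\bm{\lambda}\rangle$.
Every partition $U$ with at most $kn^\delta$ parts has $\tr B_U\le\nu N(\langle\bm{t},\bm{\lambda}\rangle+\epsilon)$.
\item[(iii)] If the formula is satisfiable, then there are a partition with $k$ parts and, for each $i$,
a set of $t_iN$ columns of class $i$ that are constant on every part.
\item[(iv)] If the formula is unsatisfiable, then $e_{kn^\delta,rN}(X)\le\nu N(S_r(\bm{t}\circ\bm{\lambda})+\epsilon)$ for all real $r>0$.
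\end{enumerate}
\end{prop}

We first deduce the theorems.
In case (iii), replacing all other columns of $X$ by zero gives a matrix in $\mathcal{Y}(k,N\sum_it_i)$
with fit $\nu N\langle\bm{t},\bm{\lambda}\rangle$.

For Theorem \ref{theorem:2}(b), let $\bm{t}$ be a rational minimizer in (\ref{eq:V}), and let $w$ be a common denominator of $\bm{t}$, $q$ and $r$.
A satisfiable formula gives a valid input for the task. By (iv), the required output does not exist for an unsatisfiable formula.
An algorithm for the task would therefore decide satisfiability.

For Theorem \ref{theorem:1}(b), take $h=1$, $\lambda_1=1$ and a rational $t_1=\tau\in(0,1)$.
Let $w$ be a common denominator of $\tau$ and $\beta\tau$, put $q:=\tau N$, and use a small $\epsilon'$ in the proposition.
In the satisfiable case, $m_{k,q}\le\nu N(1-\tau)$.
In the unsatisfiable case, every matrix in $\mathcal{Y}(kn^\delta,\beta q)$ has loss at least $\nu N(1-\beta\tau^2-\epsilon')$.
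Hence it is NP-hard to guarantee any factor below
\[
\frac{1-\beta\tau^2-\epsilon'}{1-\tau}.
\]
If $\beta=1$, then $(1-\beta\tau^2)/(1-\tau)=1+\tau\to2$ as $\tau\to1$.
If $\beta>1$, let $\tau\to2\gamma/(1+\gamma)$, where $\gamma=\gamma(\beta)<1$.
Then $\beta\tau^2\to\gamma$ by (\ref{eq:gamma}), and $1-\tau\to(1-\gamma)/(1+\gamma)$, so the same ratio tends to $1+\gamma$.
By (ii), the $k$-means loss of $U_0$ is within a factor $(1-\tau)/(1-\tau-\epsilon')$ of the minimum.
Choosing first $\tau$ and then $\epsilon'$ proves the claim.

The rest of this section proves Proposition \ref{prop:gap}.
The subspace plays the role of a biased long code (Dinur \& Safra, 2005), which is decoded from its linear coefficients.
Reductions from Label Cover to other geometric problems, with a related decoding,
are due to Guruswami et al.\ (2016) and Bri\"et et al.\ (2017).
The new difficulty is that neither the partition nor the subspace need respect the coordinates of the construction.
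It is resolved in Lemma \ref{lemma:main}.

\subsection{The data matrix}
Put $\eta:=(\epsilon/(6h))^2$, and take the Label Cover instance of Lemma \ref{lemma:lc} with $\delta_0:=\eta^3/h$.

A \emph{block} is a triple $b=(v,i,\omega)\in R\times[h]\times[w]^{\ell'}$. Its class is $i$, and we write $\lambda_b:=\lambda_i$.
The block \emph{accepts} a label $a'\in[\ell']$ if $\omega_{a'}\le wt_i$.
Thus each label is accepted by a fraction $t_i$ of the blocks with given $v$ and $i$.
For $u\in L$, let $\mathcal{B}_u$ be the set of blocks whose vertex $v$ is adjacent to $u$.
Its size $J:=d_Lhw^{\ell'}$ is a constant. For $b=(v,i,\omega)\in\mathcal{B}_u$, put
\[
T_{u,b}:=\{a\in[\ell]\mid b\text{ does not accept }\pi_{uv}(a)\}.
\]

Let $Q$ be the least odd power of $2$ that is at least $\max\{|L|,Q_0\}$, where $Q_0$ is a large constant chosen below.
Let $\mathbb{F}$ and $\chi$ be as in Lemma \ref{lemma:weil}, and identify $L$ with a subset of $\mathbb{F}$.
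Let $D$ be an additive subgroup of $\mathbb{F}$ whose index is the least power of $2$ exceeding $J$.
Put $s:=|D|\ge Q/(2J)$.
For each $u$, choose elements $z_{u,b}$, $b\in\mathcal{B}_u$, from distinct cosets of $D$ other than $D$ itself.

The columns of $X$ are indexed by the pairs $(b,y)$ with $y\in D$.
The rows are indexed by the pairs $\rho=(u,x)$ with $u\in L$ and $x=(x_{-1},x_0,x_1,\dots,x_\ell)\in\mathbb{F}^{\ell+2}$.
The entry is zero if $b\notin\mathcal{B}_u$. Otherwise,
\begin{align*}
X_{\rho,(b,y)}&:=\sqrt{\lambda_b}\;\chi\bigl(f_{\rho,b}(y+z_{u,b})\bigr),\\
f_{\rho,b}(z)&:=x_{-1}z^3+x_0z^9+\sum_{a\in T_{u,b}}x_az^{2a+9}+uz^{2\ell+11}.
\end{align*}
Define
\[
n:=|L|Q^{\ell+2},\quad k:=n/Q,\quad N:=|R|w^{\ell'}s,\quad\nu:=d_RQ^{\ell+2},\quad\delta:=\frac1{2\ell+6}.
\]
The construction takes polynomial time. Since $n\le Q^{\ell+3}$ and $|E|=d_L|L|=d_R|R|$,
\begin{align}\label{eq:count}
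kn^\delta\le n/\sqrt{Q},\qquad \nu N=Q^{\ell+2}sw^{\ell'}|E|,\qquad nJs=h\nu N .
\end{align}

Let $\bm{x}_\rho\in\mathbb{R}^{hN}$ be the row indexed by $\rho=(u,x)$.
For $b\in\mathcal{B}_u$, let $\bm{x}_\rho^b$ be obtained from it by setting all entries outside block $b$ to zero.
Then $\|\bm{x}^b_\rho\|^2=\lambda_bs\le s$, and $\bm{x}_\rho^b$ depends on $\rho$ only through
\[
\bigl(u,\,x_{-1},\,x_0,\,(x_a)_{a\in T_{u,b}}\bigr),
\]
which we call the \emph{key} of $\rho$ at $b$.
Beyond this, only two properties of the signs are needed. They are proved in Appendix \ref{app}.

\begin{lemma}\label{lemma:signs}
{\rm(a)} Fix $u$, and let $x$ be uniform on $\mathbb{F}^{\ell+2}$.
The signs of the $Js$ nonzero entries of the row $(u,x)$ are unbiased and four-wise independent.

{\rm(b)} If two rows have different keys at $b$, then
$|\langle\bm{x}^b_\rho,\bm{x}^b_{\rho'}\rangle|\le\zeta s$, where $\zeta:=2J(2\ell+10)/\sqrt{Q}$.
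\end{lemma}

Each column has exactly $\nu$ nonzero entries, so Lemma \ref{lemma:signs}(a) gives (i).

Given labels $(a_u)_{u\in L}$, put two rows in the same part if they have the same $u$ and differ only in $x_{a_u}$.
This partition has $k$ parts.
A block $b=(v,i,\omega)\in\mathcal{B}_u$ that accepts $\pi_{uv}(a_u)$ has $a_u\notin T_{u,b}$,
so its columns are constant on the parts belonging to $u$.
Thus, for any labels, the mean of each part has squared norm at least $d_Lw^{\ell'}s\langle\bm{t},\bm{\lambda}\rangle$.
Taking $a_u=1$ for all $u$ defines $U_0$ and gives the first claim of (ii).

Suppose that $(a_u)$ and $(a'_v)$ satisfy all edges.
The columns of a block $(v,i,\omega)$ that accepts $a'_v$ are constant on the parts belonging to neighbors of $v$, and zero elsewhere.
There are $t_iN$ such columns in class $i$. This proves (iii).

\subsection{Arbitrary partitions and subspaces}
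For a matrix $0\preceq G\preceq I_{hN}$, let $G_b$ be the sum of its diagonal entries in block $b$. Put
\[
M_u(G):=\max_{a\in[\ell]}\ \sum_{b\in\mathcal{B}_u:\ a\notin T_{u,b}}\lambda_bG_b .
\]

\begin{lemma}\label{lemma:main}
If $Q_0$ is large enough, then for every partition $U$ with at most $n/\sqrt{Q}$ parts and every $0\preceq G\preceq I$,
\[
\tr(GB_U)\le Q^{\ell+2}\sum_{u\in L}M_u(G)+4\sqrt{\eta}\,h\nu N .
\]
\end{lemma}
\begin{proof}
Fix a part $C$. Call a pair consisting of a block and a key \emph{heavy} if at least $\eta|C|$ rows of $C$ have that key at that block.
Each row has $J$ such pairs, so at most $J/\eta$ pairs are heavy.
For $\rho=(u,x)\in C$, let $\mathcal{H}_\rho\subset\mathcal{B}_u$ be the set of blocks at which the key of $\rho$ is heavy. Write
\[
\bm{x}_\rho=\bm{x}_\rho'+\bm{x}_\rho'',\qquad\bm{x}'_\rho:=\sum_{b\in\mathcal{H}_\rho}\bm{x}_\rho^b ,
\]
and let $\bm{\mu}'$ and $\bm{\mu}''$ be the means of $\bm{x}'_\rho$ and $\bm{x}''_\rho$ over $C$.

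First, we show that $\bm{\mu}''$ is negligible.
If $b\in\mathcal{B}_u\setminus\mathcal{H}_\rho$, then fewer than $\eta|C|$ rows of $C$ share the key of $\rho$ at $b$.
Every other row has a different key at $b$ or vanishes on $b$.
By Lemma \ref{lemma:signs}(b), $\langle\bm{x}_\rho^b,\bm{\mu}''\rangle\le(\eta+\zeta)s$.
Summing over these $b$ and averaging over $\rho\in C$ gives $\|\bm{\mu}''\|^2\le(\eta+\zeta)Js$.
Both $\bm{\mu}_C$ and $\bm{\mu}'$ have norm at most $\sqrt{Js}$. By convexity,
\begin{align}\label{eq:step1}
\bm{\mu}_C^TG\bm{\mu}_C
&=\bm{\mu}'^TG\bm{\mu}'+\bm{\mu}''^TG(\bm{\mu}_C+\bm{\mu}')\nonumber\\
&\le\frac1{|C|}\sum_{\rho\in C}\bm{x}_\rho'^TG\bm{x}'_\rho+2\sqrt{\eta+\zeta}\,Js .
\end{align}

Next, we remove the off-diagonal entries of $G$. For $b,b'\in\mathcal{B}_u$, put
\[
\Delta_{bb'}(\rho):=(\bm{x}_\rho^b)^TG\bm{x}_\rho^{b'}-1_{\{b=b'\}}\lambda_bG_b .
\]
This is a linear combination of products of two distinct signs, and it does not depend on $U$.
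By Lemma \ref{lemma:signs}(a), these products are orthonormal as functions of $x$.
The mean of $\Delta_{bb'}^2$ over $x$ is therefore at most twice the sum of the squared entries in the $s$ rows of $G$ that belong to $b$.
Since $\|G\|_{\rm op}\le1$, this mean is at most $2s$.
Whatever the set $\mathcal{H}_\rho$ is,
\[
\bm{x}_\rho'^TG\bm{x}'_\rho\le\sum_{b\in\mathcal{H}_\rho}\lambda_bG_b+\sum_{b,b'\in\mathcal{B}_u}|\Delta_{bb'}(\rho)| .
\]
Summing over all $n$ rows, we obtain
\begin{align}\label{eq:step2}
\sum_\rho\bm{x}_\rho'^TG\bm{x}'_\rho\le\sum_\rho\sum_{b\in\mathcal{H}_\rho}\lambda_bG_b+nJ^2\sqrt{2s}.
\end{align}

Finally, call $\rho=(u,x)$ \emph{exceptional} if the sets $T_{u,b}$, $b\in\mathcal{H}_\rho$, cover $[\ell]$.
For such a row and each $a\in[\ell]$, choose one of its heavy pairs whose block $b$ has $a\in T_{u,b}$.
These $\ell$ pairs determine $u$ and all coordinates of $x$.
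Hence each part contains at most $(J/\eta)^\ell$ exceptional rows.
For an exceptional row, we use $\sum_{b\in\mathcal{H}_\rho}\lambda_bG_b\le Js$.
For any other row, some $a$ lies in none of these sets $T_{u,b}$, so the sum is at most $M_u(G)$.

Multiply (\ref{eq:step1}) by $|C|$, sum over the at most $n/\sqrt{Q}$ parts, and apply (\ref{eq:step2}). This gives
\[
\tr(GB_U)\le Q^{\ell+2}\sum_uM_u(G)+nJs\left\{2\sqrt{\eta+\zeta}+J\sqrt{2/s}+\frac{(J/\eta)^\ell}{\sqrt{Q}}\right\}.
\]
The numbers $J$, $\ell$ and $\eta$ do not depend on $Q$, so the expression in braces tends to $2\sqrt{\eta}$ as $Q\to\infty$.
The lemma now follows from (\ref{eq:count}).
\end{proof}

For $G=I$, we have $M_u(I)=d_Lw^{\ell'}s\langle\bm{t},\bm{\lambda}\rangle$.
Thus Lemma \ref{lemma:main} gives the second claim of (ii).

\subsection{Decoding a labeling}
It remains to prove (iv). Suppose that the formula is unsatisfiable.
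By (\ref{eq:kyfan}), it suffices to bound $\tr(GB_U)$ when $U$ has at most $kn^\delta$ parts, $0\preceq G\preceq I$, and $\tr G\le rN$.
With $\omega$ uniform on $[w]^{\ell'}$, define
\[
F_{v,i}(\omega):=G_{(v,i,\omega)}/s\in[0,1],\qquad
\psi_{v,i}(a'):=\mathbb{E}\bigl[F_{v,i}(\omega)\,(1_{\{\omega_{a'}\le wt_i\}}-t_i)\bigr].
\]
The functions $1_{\{\omega_{a'}\le wt_i\}}-t_i$, $a'\in[\ell']$, are orthogonal and have norm at most one.
By Bessel's inequality, $\sum_{a'}\psi_{v,i}(a')^2\le1$. Hence the list
\[
\mathcal{L}_v:=\{a'\mid\psi_{v,i}(a')\ge\eta\text{ for some }i\}
\]
has at most $h/\eta^2$ elements.

Let $a_u$ attain the maximum in $M_u(G)$.
Label each $v$ by a uniformly random element of $\mathcal{L}_v$, or arbitrarily if the list is empty.
An edge with $\pi_{uv}(a_u)\in\mathcal{L}_v$ is then satisfied with probability at least $\eta^2/h$.
By Lemma \ref{lemma:lc}, the fraction of such edges is at most $\delta_0h/\eta^2=\eta$.
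Since $\psi_{v,i}\le1$, it follows that
\[
\sum_{(u,v)\in E}\sum_{i=1}^h\lambda_i\psi_{v,i}(\pi_{uv}(a_u))\le2\eta h|E| .
\]
Let $g_i:=|R|^{-1}\sum_v\mathbb{E}F_{v,i}$. This is the mean of the diagonal entries of $G$ in class $i$, so $\bm{g}\in\mathcal{K}(r)$.
By the regularity of the graph and (\ref{eq:count}),
\begin{align*}
Q^{\ell+2}\sum_uM_u(G)
&=Q^{\ell+2}sw^{\ell'}\sum_{(u,v)\in E}\sum_{i=1}^h\lambda_i\bigl\{t_i\,\mathbb{E}F_{v,i}+\psi_{v,i}(\pi_{uv}(a_u))\bigr\}\\
&\le\nu N\Bigl(\sum_ig_it_i\lambda_i+2\eta h\Bigr)\le\nu N\bigl(S_r(\bm{t}\circ\bm{\lambda})+2\eta h\bigr).
\end{align*}
Because $2\eta h+4\sqrt{\eta}\,h\le\epsilon$, Lemma \ref{lemma:main} yields (iv).
This completes the proof of Proposition \ref{prop:gap}, and hence of both theorems.

\section{The numbers of dimensions and clusters}\label{section:7}
\subsection{The variance ratio criterion}
For centered data and a global minimizer $(\hat A,\hat{\bm{f}}_1,\dots,\hat{\bm{f}}_k)$ of (\ref{eq:rkm}),
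the criterion of Terada (2014) for selecting the dimension is based on
\[
\widehat{VR}(q):=\frac{\sum_i\min_j\|\hat A^T\bm{x}_i-\hat{\bm{f}}_j\|^2}{\sum_i\|\hat A^T\bm{x}_i\|^2}\in[0,1].
\]
Even the two ends of this range are hard to tell apart.

\begin{col}\label{col:vr}
For each $\epsilon\in(0,1)$, given $k$, $q$ and a centered matrix $X$ with $X^TX=\nu I$,
it is NP-hard to distinguish $\widehat{VR}(q)=0$ from $\widehat{VR}(q)\ge1-\epsilon$.
In particular, it is NP-hard to approximate $e_{k,q}$ within any constant factor.
\end{col}
\begin{proof}
Here $\|XA\|_F^2=\nu q$ for every $A$, so $\widehat{VR}(q)=1-e_{k,q}/(\nu q)$.
Apply Proposition \ref{prop:gap} with $h=1$, $\lambda_1=1$, a positive rational $t_1=\tau\le\epsilon/2$, and accuracy $\tau^2$.
Put $q:=\tau N$. Then $e_{k,q}=\nu q$ in the satisfiable case, and $e_{k,q}\le2\tau^2\nu N\le\epsilon\nu q$ otherwise.
\end{proof}

For these data, the loss of factorial $k$-means clustering (Vichi \& Kiers, 2001) differs from that of RKM by a constant,
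and its minimum is $\nu q\,\widehat{VR}(q)$. The corollary therefore applies to that method as well.

\subsection{Few dimensions}
In the lower bounds, $q$ grows with the input. This is necessary, as a search over subspaces shows.
The argument is in the spirit of Feldman et al.\ (2013) and Bhaskara et al.\ (2025).

\begin{prop}\label{prop:fpt}
Let $\epsilon\in(0,1)$. With $\exp\{O(q^2\epsilon^{-1}\log(2q/\epsilon))\}$ calls of an $(\alpha,k')$-routine in dimension $q$,
and polynomial work per call, one finds a matrix in $\mathcal{Y}(k',q)$ with loss at most $(\alpha+3\epsilon)\,m_{k,q}$.
\end{prop}
\begin{proof}
We may assume that $\rank X>q$, and we discard the zero eigenvalues. Put $m:=m_{k,q}$.
Write $\Pi=OO^T$ with $O$ of size $n\times q$.
In the basis $(\bm{\phi}_j)$, we have $O^TX=K\Sigma$, where $\Sigma:=\mathrm{diag}(\sqrt{\lambda_j})$ and $K$ has columns $O^T\bm{\xi}_j$.
Thus $\|K\|_{\rm op}\le1$ and $m=\tr\{\Sigma^2(I-K^TK)\}$.
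Split the indices into the first $q$, the next $\lceil q/\epsilon\rceil$ (or as many as remain), and the rest.
Denote the corresponding blocks by $K_i$ and $\Sigma_i$, $i=1,2,3$.

Obtain $\tilde K_1$ from $K_1$ by raising each singular value $\sigma<\sqrt{\epsilon}$ to $\sqrt{\epsilon}$.
For these values, $(\sqrt{\epsilon}-\sigma)^2\le\epsilon(1-\sigma^2)$. Hence
\[
\|(\tilde K_1-K_1)\Sigma_1\|_F^2\le\epsilon\tr\{\Sigma_1^2(I-K_1^TK_1)\}\le\epsilon m .
\]
The entries of $\tilde K_1^{-1}K_2$ are at most $\epsilon^{-1/2}$ in absolute value.
A grid of the stated size therefore contains a matrix $\Gamma$ with $\|\Gamma-\tilde K_1^{-1}K_2\|_F\le\sqrt{\epsilon}$.
Since $\tr\Sigma_2^2\le m$ by (\ref{eq:t}), we have $\|(\tilde K_1\Gamma-K_2)\Sigma_2\|_F^2\le\epsilon m$.
The eigenvalues in the third block are at most $\epsilon m/q$, and $\|K_3\|_F^2\le q$, so $\|K_3\Sigma_3\|_F^2\le\epsilon m$.

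Let $G$ be the projection onto the row space of $[\Sigma_1,\ \Gamma\Sigma_2,\ 0]$, which depends only on $X$ and $\Gamma$.
The three bounds give $\|\Pi X(I-G)\|_F^2\le3\epsilon m$.
If the routine returns $U$ for $XG$, then the loss of $H_UXG$ is at most
\[
\|X(I-G)\|_F^2+\alpha\|(I-\Pi)XG\|_F^2\le\|\Pi X(I-G)\|_F^2+\alpha m .
\]
It remains to try every $\Gamma$ in the grid and keep the best result.
\end{proof}

In fixed dimension, $k$-means has a polynomial-time $(1+\epsilon,k)$-routine (Cohen-Addad et al., 2019; Friggstad et al., 2019).
Hence RKM has a polynomial-time approximation scheme for each fixed $q$, with arbitrary $k$ and $p$ and no additional clusters.

\subsection{Many clusters}
The lower bounds allow $kn^\delta$ clusters. They cannot allow an arbitrary power of $k$.

\begin{prop}\label{prop:tree}
Let $U_1$ be the partition returned by an $(\alpha,k')$-routine for $X$,
and let $U_{j+1}$ be obtained by applying the routine within each part of $U_j$.
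Then Step 3, applied to $U_d$ with $r=q$, gives a matrix in $\mathcal{Y}((k')^d,q)$ with loss at most $(\alpha+1/d)\,m_{k,q}$.
\end{prop}
\begin{proof}
Put $m:=m_{k,q}$ and $W(U):=\|X\|_F^2-\tr B_U$. Let $l_j$ be the loss that Step 3 gives for $U_j$.
Let $U_j^\ast$ be the common refinement of $U_j$ and an optimal RKM partition.
Refinement increases $B_U$ in the positive semidefinite order.
Thus $l_j$ and $W(U_j)$ are nonincreasing, and the sum of the $q$ largest eigenvalues of $B_{U_j^\ast}$ is at least $e_{k,q}$.
This sum exceeds the one for $B_{U_j}$ by at most $\tr(B_{U_j^\ast}-B_{U_j})$. Therefore
\[
l_d-m\le l_j-m\le W(U_j)-W(U_j^\ast)\le W(U_j)-W(U_{j+1})/\alpha\qquad(j\le d).
\]
Sum over $j$, and use $W(U_j)\le W(U_1)\le\alpha m$. This gives $d(l_d-m)\le\alpha m+(d-1)(\alpha-1)m$, which is the claim.
\end{proof}

In particular, $O(k^2)$ clusters suffice for the factor $3/2+\epsilon$ in polynomial time.

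\section{Conclusion}
Principal component analysis is easy, and $k$-means clustering is easy to approximate once $O(k)$ clusters are allowed.
This paper shows that their joint optimization remains hard, and determines by how much.
When $q$ is part of the input and $\mathrm{P}\ne\mathrm{NP}$, the factor $2$ of tandem clustering is the threshold in $q$ dimensions.
With more dimensions, or with a given shape of the spectrum, the best guarantee is obtained by weighting the principal components.

These results complement the strong consistency of RKM.
Let $P$ be the uniform distribution on the rows of a matrix from Theorem \ref{theorem:1}(b).
One can sample from $P$ and evaluate population losses in polynomial time.
Hence, unless $\mathrm{RP}=\mathrm{NP}$, no estimator with running time polynomial in $k$ and $p$
has, for all such $P$ and with probability at least $1/2$, a population loss within a factor $2-\epsilon$ of the minimum.
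These are worst-case statements. They do not contradict the gains of RKM observed on particular data sets.

Two questions remain.
With exactly $k$ clusters in $q$ dimensions and no supplied partition, our results place the threshold between
$\max\{2,\alpha_\ast\}$ and $1+\alpha_\ast$, where $\alpha_\ast$ is the threshold of $k$-means. We do not determine it.
It is also open whether the exponent $q^2$ in Proposition \ref{prop:fpt} is necessary.

\section*{References}
{\small
\begin{description}
\item Alon, N., Babai, L. \& Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 567--583.
\item Alon, N., Goldreich, O., H\aa stad, J. \& Peralta, R. (1992). Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures Algorithms} 3, 289--304.
\item Arabie, P. \& Hubert, L. (1994). Cluster analysis in marketing research. In \emph{Advanced Methods of Marketing Research}, 160--189. Blackwell.
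\item Arora, S., Lund, C., Motwani, R., Sudan, M. \& Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 501--555.
\item Awasthi, P., Charikar, M., Krishnaswamy, R. \& Sinop, A. K. (2015). The hardness of approximation of Euclidean $k$-means. \emph{Proc. SoCG}.
\item Bhaskara, A., Mahabadi, S., Pittu, M. R., Vakilian, A. \& Woodruff, D. P. (2025). Guessing efficiently for constrained subspace approximation. arXiv:2504.20883.
\item Bri\"et, J., Regev, O. \& Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.} 13.
\item Chang, W.-C. (1983). On using principal components before separating a mixture of two multivariate normal distributions. \emph{Appl. Statist.} 32, 267--275.
\item Cohen, M. B., Elder, S., Musco, C., Musco, C. \& Persu, M. (2015). Dimensionality reduction for $k$-means clustering and low rank approximation. \emph{Proc. STOC}; arXiv:1410.6801.
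\item Cohen-Addad, V., Karthik C. S. \& Lee, E. (2022). Johnson coverage hypothesis: inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. \emph{Proc. SODA}.
\item Cohen-Addad, V., Klein, P. N. \& Mathieu, C. (2019). Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. \emph{SIAM J. Comput.} 48, 644--667.
\item De Soete, G. \& Carroll, J. D. (1994). $K$-means clustering in a low-dimensional Euclidean space. In \emph{New Approaches in Classification and Data Analysis}, 212--219. Springer.
\item Dinur, I. \& Safra, S. (2005). On the hardness of approximating minimum vertex cover. \emph{Ann. of Math.} 162, 439--485.
\item Drineas, P., Frieze, A., Kannan, R., Vempala, S. \& Vinay, V. (2004). Clustering large graphs via the singular value decomposition. \emph{Mach. Learn.} 56, 9--33.
\item Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 634--652.
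\item Feldman, D., Schmidt, M. \& Sohler, C. (2013). Turning big data into tiny data: constant-size coresets for $k$-means, PCA and projective clustering. \emph{Proc. SODA}; arXiv:1807.04518.
\item Friggstad, Z., Rezapour, M. \& Salavatipour, M. R. (2019). Local search yields a PTAS for $k$-means in doubling metrics. \emph{SIAM J. Comput.} 48, 452--480.
\item Guruswami, V., Raghavendra, P., Saket, R. \& Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms} 12.
\item Hsu, D. \& Telgarsky, M. (2016). Greedy bi-criteria approximations for $k$-medians and $k$-means. arXiv preprint.
\item Jain, K. \& Vazirani, V. V. (2001). Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM} 48, 274--296.
\item Lidl, R. \& Niederreiter, H. (1997). \emph{Finite Fields}, 2nd ed. Cambridge University Press.
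\item Makarychev, K., Makarychev, Y., Sviridenko, M. \& Ward, J. (2016). A bi-criteria approximation algorithm for $k$-means. \emph{Proc. APPROX}.
\item Raz, R. (1998). A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 763--803.
\item Terada, Y. (2014). Strong consistency of reduced $k$-means clustering. \emph{Scand. J. Statist.} 41, 913--931; arXiv:1212.4942.
\item Vichi, M. \& Kiers, H. A. L. (2001). Factorial $k$-means analysis for two-way data. \emph{Comput. Statist. Data Anal.} 37, 49--64.
\end{description}}

\appendix
\section{The greedy routine and the signs}\label{app}
\begin{proof}[Proof of Lemma \ref{lemma:bi}]
We follow Hsu \& Telgarsky (2016). Let $W_\ast$ be the optimal $k$-means loss and $d:=\lceil2/\epsilon\rceil$.
Take as candidate centers the means of all $d$-tuples of rows.
If $d$ rows are drawn independently from a cluster, their mean has expected loss $1+1/d$ times that of the centroid.
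Hence some $k$ candidates have loss $W_1\le(1+\epsilon/2)W_\ast$.
Start from $k$ centers with loss $O(W_\ast)$, which can be found in polynomial time (Jain \& Vazirani, 2001),
and repeatedly add the candidate that lowers the loss most.
If the current loss is $W>W_1$, then one of those $k$ candidates lowers it by at least $(W-W_1)/k$.
After $O(k\log(2/\epsilon))$ steps, the loss is at most $W_1+\epsilon W_\ast/2$.
\end{proof}

The next proof uses the classical sources of limited independence and small bias, namely BCH codes and character sums
(Alon et al., 1986, 1992).

\begin{proof}[Proof of Lemma \ref{lemma:signs}]
(a) It suffices to show that a product of $d$ distinct signs has mean zero for $1\le d\le4$.
For fixed $u$, the points $y+z_{u,b}$ are distinct and nonzero.
Since $Q$ is an odd power of $2$, the number $3$ does not divide $Q-1$, so cubing is injective on $\mathbb{F}$.
Let $c_1,\dots,c_d$ be the cubes of the $d$ points involved. They are distinct and nonzero.
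The product of the signs is
\[
\chi\Bigl(x_{-1}\sum_jc_j+x_0\sum_jc_j^3\Bigr)
\]
times a factor that does not depend on $(x_{-1},x_0)$.
Its mean vanishes unless $\sum_jc_j=\sum_jc_j^3=0$.
In characteristic $2$, these equations also give $\sum_jc_j^2=\sum_jc_j^4=0$.
This contradicts the invertibility of the matrix $(c_j^i)_{1\le i,j\le d}$.

(b) Let $\rho=(u,x)$ and $\rho'=(u',x')$. The inner product equals $\lambda_b\sum_{y\in D}\chi(f(y))$, where
\[
f(y):=f_{\rho,b}(y+z_{u,b})+f_{\rho',b}(y+z_{u',b}).
\]
If $u\neq u'$, then $f$ has degree $2\ell+11$.
If $u=u'$, then the two shifts agree.
Since the keys differ, $f$ is then a translate of a nonzero polynomial whose exponents are odd and at least $3$.
In both cases, $f$ has odd degree between $3$ and $2\ell+11$.
The indicator of $D$ is an average of characters $y\mapsto\chi(cy)$, and adding $cy$ to $f$ does not change its degree.
Lemma \ref{lemma:weil} therefore gives
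\[
\Bigl|\sum_{y\in D}\chi(f(y))\Bigr|\le(2\ell+10)\sqrt{Q}\le\zeta s .\qedhere
\]
\end{proof}
\end{document}
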